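# TiltTail: Sharp Thresholds for Scoring Dense Subgraphs of Regular and Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgraph with $k$ nodes and $t$ edges is surprising if a random $k$-node subgraph rarely has $t$ or more edges. We locate, for two families of graphs, the point at which estimating this probability to small relative error turns from polynomial time to NP-hard. For regular graphs of fixed degree $\Delta\ge3$ and subsets of linear size, the threshold is an explicit curve. For bisections it lies at modularity $1/(2(\Delta-1))$. For graphs in which every subgraph has at most $d$ edges per node, with a fixed integer $d\ge2$, the threshold is $t=m(k/n)^2(n/(k\Delta))^{1/d}$ up to factors $n^{\pm\epsilon}$. Here $k\ge\sqrt n$, and the maximum degree $\Delta$ is a power of $n$ polynomially smaller than $n/k$. The first result rests on a new extremal inequality for the Ising model.

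## Scoring Thresholds (Theorems 1 and 2)

Let $G$ be a simple graph with $n$ nodes, $m\ge1$ edges and maximum degree $\Delta$. The mass $e(S)$ is the number of edges inside $S$. For integers $0<k<n$ and $t\ge1$, define:

$$\mathcal N(k,t)=|\{S:|S|=k,\ e(S)\ge t\}|,\qquad p(k,t)=\mathcal N(k,t)\Big/\binom nk .$$

**Problem 1 (TailScore).** Given $G$, $k$ and $t$, estimate $p(k,t)$.

We ask for an FPRAS: an algorithm that is correct within a factor $1\pm\xi$ with probability $3/4$, in time polynomial in $n$ and $1/\xi$.

(Hooi et al. 2020) score dense subgraphs using such tail probabilities. Direct sampling needs about $1/p$ subsets, so they extrapolate from a fitted Generalized Pareto distribution, and give a consistency theorem for fixed $k$. We ask how far into the tail any efficient method can be trusted when $k$ grows.

Define:

$$\alpha=\frac kn,\qquad \rho=\frac{t/m-\alpha^2}{\alpha(1-\alpha)},\qquad L=\frac12\log\frac{1-\alpha}{\alpha},\qquad \rho_c(\alpha)=\frac{\sinh(2L/\Delta)}{\sinh(2L-2L/\Delta)} .$$

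We set $\rho_c(1/2)=1/(\Delta-1)$, which is the maximum of $\rho_c$ for $\Delta\ge3$. In a regular graph, the adjusted mass of (Hooi et al. 2020) equals $m\alpha(1-\alpha)\rho$, and a bisection has modularity $\rho/2$.

**Theorem 1 (Regular Threshold).** *Fix $\Delta\ge3$ and $0<\epsilon<1/2$, and consider $\Delta$-regular graphs.*

*(a) TailScore has an FPRAS on instances with $\epsilon\le\alpha\le1-\epsilon$ and $\rho\le(1-\epsilon)\rho_c(\alpha)$.*

*(b) Let $\mathcal U$ be any nonempty open subset of $\{(\alpha,\rho):0<\alpha<1,\ \rho_c(\alpha)<\rho<1\}$. Unless NP = RP, no randomized polynomial time algorithm estimates $p(k,t)$ within a factor $\exp(n^{1-\epsilon})$ on all instances with $(\alpha,\rho)\in\mathcal U$.*

For fixed $\alpha$ and $\rho>0$, the probability $p(k,t)$ is exponentially small in $n$. Thus (a) goes far beyond direct sampling.

The second theorem allows hubs and sublinear subsets. Call $G$ *$d$-sparse* if $e(T)\le d|T|$ for every node set $T$. Define:

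$$t_*=m\left(\frac kn\right)^2\left(\frac{n}{k\Delta}\right)^{1/d}.$$

**Theorem 2 (Power Law Threshold).** *Fix $d\ge1$ and $\epsilon>0$, and consider $d$-sparse graphs.*

*(a) TailScore has an FPRAS on instances with $n^\epsilon\le k\le n^{1-\epsilon}/\Delta$ and $t\le n^{-\epsilon}t_*$.*

*(b) Let $d\ge2$ be an integer, and fix rationals $1/2\le\zeta<1$ and $0<\delta<1-\zeta$. There is $c>0$ such that, unless NP = RP, no randomized polynomial time algorithm estimates $p(k,t)$ within a factor $\exp(n^c)$ on all instances with $k=\Theta(n^\zeta)$, $\Delta=\Theta(n^\delta\log n)$ and $t\le n^\epsilon t_*$.*

The exponents of the running times depend on the fixed parameters. We make no claim at the thresholds themselves.

The closest earlier work is (Carlson et al. 2022). They find the computational threshold for the Ising model at fixed magnetization, which fixes $k$ and a temperature and sums over all masses. Thresholds for independent sets of prescribed size appear in (Davies and Perkins 2021; Narang et al. 2026).

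In TailScore the mass is prescribed, and the temperature needed to reach it depends on the graph. (Carlson et al. 2022), extending (Krinsky 1975), show that the infinite tree maximizes magnetization, but this does not say which masses can be reached. Theorem 3 below supplies that bound, and is the main new ingredient.

Throughout, $c$ and $C$ are positive constants that depend only on the fixed parameters and may change between lines. We take $n$ large, since small instances can be enumerated.

## TiltTail: Estimator for $p(k,t)$

For $\lambda>0$ and $\gamma\ge1$, define the tilted distribution $\mu$, its normalizing constant $Z$, and a weight $Y\in[0,1]$:

$$\mu(S)=\frac{\lambda^{|S|}\gamma^{e(S)}}{Z},\qquad Y=1\{|S|=k,\ e(S)\ge t\}\,\gamma^{t-e(S)} .$$

For every choice of the parameters,

$$\mathcal N(k,t)=Z\lambda^{-k}\gamma^{-t}\,\mathbb E(Y). \tag{1}$$

For each theorem we will specify a set of *admissible* pairs $(\lambda,\gamma)$. This set is closed under decreasing either parameter, and on it $Z$ has an FPRAS and $\mu$ has a polynomial time approximate sampler.

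TiltTail tries all admissible pairs of integer powers of $(1+1/n)^2$ in $[n^{-C},n^C]$. It estimates $\mathbb E(Y)$ at each pair by sampling, keeps the pair with the largest estimate, and applies (1).

This is an FPRAS as soon as some admissible pair in this range has $\mathbb E(Y)\ge n^{-C}$. Indeed, $m=O(n)$, so rounding that pair down to the grid changes $Z\lambda^{-k}\gamma^{-t}$ by a bounded factor. By (1), the same is true of $\mathbb E(Y)$. Additive accuracy $c\xi n^{-C}$ at all grid points then suffices.

The following lemma gives a criterion. It uses the conditioning idea of (Dobrushin and Tirozzi 1977), and the standard bound

$$\Pr(\mathrm{Bin}(b,q)=j)\ge\frac1{b+1}\exp\left(-\frac{(j-bq)^2}{bq(1-q)}\right),\qquad 0\le j\le b. \tag{2}$$

**Lemma 1.** *Suppose that $\mathbb E|S|=k\ge n^c$, that $c\alpha\le\lambda\le C$, and that:*

1. *$\Pr(e(S)\ge t,\ \gamma^{e(S)-t}\le n^C)\ge n^{-C}$;*
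2. *$\operatorname{Var}|S|\le Ck$ under $(\lambda e^u,\gamma)$, for all $|u|\le c$;*
3. *there is an independent set $I$ such that, with probability $1-n^{-\omega(1)}$, at least $cn$ nodes of $I$ have no neighbor in $S$.*

*Then $\mathbb E(Y)\ge n^{-O(1)}$.*

*Proof.* Call a node of $I$ *free* if it has no neighbor in $S$. This depends only on $S\setminus I$. Let $\mathcal F$ reveal $S$ outside the free nodes. Given $\mathcal F$, the number $X$ of free nodes in $S$ is binomial with success probability $\lambda/(1+\lambda)$. Let $v$ be its conditional variance. Both $e(S)$ and $|S|-X$ are determined by $\mathcal F$.

Condition 2 gives $\mathbb Ee^{u(|S|-k)}\le e^{Cku^2}$ for $|u|\le c$. Choose a large constant $B$. By Chernoff bounds and condition 3, with probability at least $n^{-C}/2$ the event in condition 1 holds together with

$$v\ge ck,\qquad \big||S|-k\big|\le B\sqrt{k\log n},\qquad |X-\mathbb E(X\mid\mathcal F)|\le B\sqrt{v\log n}.$$

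Take any outcome of $\mathcal F$ consistent with all of these. The value of $X$ that makes $|S|=k$ is within $O(\sqrt{v\log n})=o(v)$ of its conditional mean. By (2), it has conditional probability $n^{-O(1)}$, and it gives $Y\ge n^{-C}$. ∎

We apply the lemma to a *reference pair*, chosen as follows. For each $\gamma$, a unique $\lambda$ gives $\mathbb E|S|=k$, and it is continuous in $\gamma$. At $\gamma=1$ we have $\mathbb Ee(S)=m\alpha^2$. Let $\mathcal A=\{e(S)\ge t\}$.

- **case 1:** $t-1/2\le m\alpha^2$. Take $\gamma=1$. Since $\mathbb Ee(S)\le t-1+m\Pr(\mathcal A)$, we have $\Pr(\mathcal A)\ge1/(2m)$. So condition 1 holds.
- **case 2:** otherwise, increase $\gamma$ until $\mathbb Ee(S)=t-1/2$. We will check that $\gamma$ stays bounded on the way, so this value is reached. Both $\mathcal A$ and its complement then have probability at least $1/(2m)$. Hence:

$$\operatorname{Var}(1_{\mathcal A})\ge\frac1{4m}. \tag{3}$$

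Thus we may assume (3) whenever we verify condition 1.

## Proof of Tree Extremality (Theorem 3)

Let $G$ be $\Delta$-regular. Put $\sigma_v=-1$ for $v\in S$, and $\sigma_v=1$ otherwise. With $\gamma=e^{4\beta}$ and $\lambda=e^{-2h-2\beta\Delta}$, the distribution $\mu$ is the Ising model

$$\mu(\sigma)\propto\exp\Big(\beta\sum_{uv\in E}\sigma_u\sigma_v+h\sum_v\sigma_v\Big).$$

Define $x$, $L$ and $\rho_\mu$ by:

$$x=\tanh L=\frac1n\sum_v\mathbb E\sigma_v,\qquad \frac1m\sum_{uv\in E}\mathbb E\sigma_u\sigma_v=x^2+(1-x^2)\rho_\mu .$$

These are the earlier $L$ and $\rho$, evaluated at $k=\mathbb E|S|$ and $t=\mathbb Ee(S)$.

**Theorem 3 (Tree Extremality).** *For every $\Delta$-regular graph with $\Delta\ge3$, and all $\beta,h>0$, we have:*

$$\rho_\mu\ge\frac{\sinh 2y}{\sinh(2L-2y)},\qquad y=\frac{L-h}{\Delta}.$$

We first describe the infinite tree. Let $\theta=\tanh\beta$ and $F(u)=\operatorname{artanh}(\theta\tanh u)$. This function is odd, increasing, and strictly concave for $u>0$. Let $A$ be the positive solution of $A=h+(\Delta-1)F(A)$. Define:

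$$a=F(A),\quad \Lambda=A+a=h+\Delta a,\quad \eta=\tanh\Lambda,\quad \tau=\tanh a,\quad \rho_+=\frac{\sinh2a}{\sinh2A}.$$

In the plus state of the tree, an edge has law proportional to $e^{\beta\sigma\sigma'+A(\sigma+\sigma')}$. Its spins have mean $\eta$ and correlation coefficient $\rho_+$, so the tree attains equality in Theorem 3. Substituting $\theta=\tanh a/\tanh A$ gives:

$$1-\rho_+=\frac{\sinh2a}{\eta\sinh2\beta},\qquad 1-\theta=(1-\rho_+)(1-\tau\eta). \tag{4}$$

For a vector $f$ of fields on any graph, let $Z(f)=\sum_\sigma\exp(\beta\sum_{uv}\sigma_u\sigma_v+f\cdot\sigma)$. Define:

$$y_r(f)=\frac12\log\frac{Z(f+r)}{Z(f-r)} .$$

The next lemma is a finite difference form of the GHS inequality. Its proof is the four-copy expansion of (Ellis and Monroe 1975).

**Lemma 2.** *For nonnegative vectors $f,p,q,r$, we have:*

$$y_r(f+p+q)+y_r(f-p-q)\le y_r(f+p-q)+y_r(f-p+q). \tag{5}$$

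*Consequently,*

$$y_r(f+p)+y_r(f-p)\le2y_r(f),\qquad y_{p+q}(f)\le y_p(f)+y_q(f). \tag{6}$$

*Proof.* Consider the product

$$Z(f+p+q-r)\,Z(f+p-q+r)\,Z(f-p+q+r)\,Z(f-p-q-r).$$

At each node, let $z_1,\dots,z_4$ be the inner products of its four spins with $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(-1,1,1,-1)$. The product equals

$$\sum\exp\Big(\frac\beta4\sum_{uv}\sum_{j}z_j(u)z_j(v)+f\cdot z_1+p\cdot z_2+q\cdot z_3+r\cdot z_4\Big).$$

At one node, $z$ ranges over the eight vectors with one entry $\pm4$ and the rest zero, and the eight vectors in $\{\pm2\}^4$ with positive product. Every monomial has a nonnegative sum over each of these two sets. So the product is a power series in the entries of $f,p,q,r$ with nonnegative coefficients. Replacing $r$ by $-r$ cannot increase it, which is (5).

Using $p/2$ in place of both $p$ and $q$ gives the first part of (6). The second part follows from the first by averaging the two identities

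$$y_{p+q}(f)=y_p(f+q)+y_q(f-p)=y_p(f-q)+y_q(f+p).\qquad∎$$

Fix a node $v$ and write $x_v=\mathbb E\sigma_v=\tanh L_v$. We use $y$ on the graph $G-v$, and write $h$ also for the constant vector. For each neighbor $i$ of $v$, let $r_i$ equal $\beta$ at $i$ and zero elsewhere. Define:

$$y_i^\pm=y_{r_i}\Big(h\pm\sum_{j\ne i}r_j\Big),\qquad s_i=\frac{y_i^++y_i^-}2 .$$

**Lemma 3.** *We have $y_i^+\ge y_i^-$, $\ 0\le s_i\le a$, and $h+\sum_is_i\le L_v\le\Lambda$.*

*Proof.* Summing out $\sigma_v$ gives $L_v=h+y_{\sum_i r_i}(h)$. Also $y_{r_i}(h)=F(\operatorname{artanh}\mathbb E_{G-v}\,\sigma_i)$.

We claim that in every induced subgraph of $G$, a node of degree $j$ has $\operatorname{artanh}\mathbb E\sigma\le h+ja$. Use induction on the number of nodes. After deleting the node, its neighbors have degree at most $\Delta-1$, so each has $y_{r_i}(h)\le F(A)=a$. Subadditivity in (6) completes the induction. In particular $L_v\le\Lambda$, and the first part of (6) gives $s_i\le y_{r_i}(h)\le a$.

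The function $y_{r_i}$ is odd, and is increasing by the FKG inequality. Thus $y_i^+\ge|y_i^-|$, so $s_i\ge0$.

Finally, change the fields at the neighbors one at a time, in increasing or in decreasing order. For either choice of signs,

$$L_v-h=\sum_iy_{r_i}\Big(h\pm\sum_{j<i}r_j\mp\sum_{j>i}r_j\Big).$$

Averaging the two expressions and applying (5) gives $L_v-h\ge\sum_is_i$. ∎

We also need a scalar inequality. Let $r=a/\Lambda\le1/3$, and define:

$$R(u)=\frac{\sinh2ru}{\sinh(2u-2ru)},\qquad U(x)=\Big(1-\frac x\eta\Big)(1-\tau\eta)+\frac{\operatorname{artanh}x}{\Lambda}\big(1-x\eta+\tau(\eta-x)\big).$$

Note that $R(\Lambda)=\rho_+$ and $R(0)=a/A$.

**Lemma 4.** *If $x=\tanh L$ and $0<L\le\Lambda$, then $(1-\rho_+)U(x)\le(1-x^2)(1-R(L))$.*

*Proof.* Equality holds at $L=\Lambda$, so let $L<\Lambda$. Put $\phi=L/\Lambda$ and $g(u)=\tanh(u)/u$, which is decreasing. Expanding shows that $U(x)/(1-x^2)=1-\omega P-(1-\omega)Q$, where

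$$P=1-\frac{g(\Lambda)}{g(L)},\qquad Q=(1-\phi)\tau\eta,\qquad \omega=\frac{x(1-x\eta)}{\eta(1-x^2)} .$$

Let $X=(R(L)-\rho_+)/(1-\rho_+)$. We must show that $X\le\omega P+(1-\omega)Q$.

*First bound: $X\le\frac34P$.* We have $1-R=2/(1+K)$, where

$$K(u)=\frac{\tanh u}{\tanh((1-2r)u)}=\frac{g(u)}{(1-2r)\,g((1-2r)u)}\le3 .$$

Since $g$ is decreasing, $K(\Lambda)/K(L)\ge g(\Lambda)/g(L)$. Hence:

$$X=\frac{K(L)}{1+K(L)}\Big(1-\frac{K(\Lambda)}{K(L)}\Big)\le\frac34P .$$

*Second bound: $0\le X\le\frac34(1+\phi)Q$.* By the product formula for $\sinh$, $R(u)$ is a positive constant times a product of factors $(1+bu^2)/(1+b'u^2)$ with $0<b<b'$. Each factor is positive, decreasing and convex in $u^2$, so $R$ is too. Therefore

$$0\le R(L)-\rho_+\le(1-\phi^2)(a/A-\rho_+).$$

By (4), $\theta-\rho_+=(1-\rho_+)\tau\eta$. So it suffices to show that $a/A-\rho_+\le\frac34(\theta-\rho_+)$. We have $a/A=\theta g(A)/g(a)$ and $\rho_+=\theta(1-\tanh^2A)/(1-\tau^2)$, so this is equivalent to:

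$$1-\frac{g(A)}{g(a)}\ge\frac{\tanh^2A-\tau^2}{4(1-\tau^2)}. \tag{7}$$

- **case 1:** $\tau^2\ge1/3$. Since $A\ge2a$, we have $g(A)/g(a)\le g(2a)/g(a)=1/(1+\tau^2)\le3/4$. This gives (7).
- **case 2:** $\tau^2<1/3$. The function $g(u)+\frac13\tanh^2u$ is decreasing, because its derivative has the sign of $\frac23u^2\tanh u-(\sinh u\cosh u-u)\le0$. Hence $g(a)-g(A)\ge(\tanh^2A-\tau^2)/3$, and $g(a)\le1-\tau^2/3\le\frac43(1-\tau^2)$. Dividing gives (7).

To combine the bounds, note that $\omega/(1-\omega)=\tanh L/\tanh(\Lambda-L)\ge x/\eta\ge\phi$. Thus $\omega\ge\phi/(1+\phi)$, and

$$\omega P+(1-\omega)Q\ge\frac43X\Big(\omega+\frac{1-\omega}{1+\phi}\Big)\ge\frac43X\,\frac{1+\phi+\phi^2}{(1+\phi)^2}\ge X.\qquad∎$$

*Proof of Theorem 3.* For each directed edge $(v,i)$, define:

$$w_{vi}=\Big(1+\frac1\eta\Big)\Pr(\sigma_v=-1,\sigma_i=1)+\Big(1-\frac1\eta\Big)\Pr(\sigma_v=1,\sigma_i=-1).$$

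The terms in $1/\eta$ cancel between the two directions of an edge. So the average of $w_{vi}$ is the expected fraction of cut edges, which is $(1-x^2)(1-\rho_\mu)/2$.

By definition, $\mathbb E(e^{\pm2\beta\sigma_i}\mid\sigma_v=\mp1)=e^{\pm2y_i^\mp}$. Hence:

$$\Pr(\sigma_v=\mp1,\sigma_i=\pm1)=\frac{e^{\mp L_v}}{2\cosh L_v}\cdot\frac{e^{\pm2y_i^\mp}-e^{-2\beta}}{2\sinh2\beta}.$$

Substituting gives

$$w_{vi}=\frac{e^{-(y_i^+-y_i^-)}\sinh(\Lambda-L_v+2s_i)-e^{-2\beta}\sinh(\Lambda-L_v)}{2\sinh2\beta\,\sinh\Lambda\,\cosh L_v}.$$

By Lemma 3, dropping the factor $e^{-(y_i^+-y_i^-)}$ gives an upper bound $W(s_i)$, where $W$ is increasing and convex on $[0,a]$. Using (4),

$$W(0)=\frac{1-\rho_+}2\Big(1-\frac{x_v}\eta\Big)(1-\tau\eta),\qquad W(a)-W(0)=\frac{1-\rho_+}2\big(1-x_v\eta+\tau(\eta-x_v)\big).$$

Lemma 3 also shows that the average of $s_i/a$ is at most $(L_v-h)/(\Lambda-h)\le L_v/\Lambda$. Bounding $W$ by its chord, we get

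$$\frac1\Delta\sum_iw_{vi}\le\frac{1-\rho_+}2\,U(x_v).$$

The function $U$ is concave on $[0,\eta]$. Indeed, its nonlinear part is a positive multiple of $(1-Tx)\operatorname{artanh}x$, with $T=\tanh(\Lambda+a)>\eta$. This has second derivative $2(x-T)/(1-x^2)^2<0$.

Averaging over $v$, Jensen's inequality and Lemma 4 now give $\rho_\mu\ge R(L)$. Finally, $rL=L(\Lambda-h)/(\Delta\Lambda)\ge y$, and $\sinh2y/\sinh(2L-2y)$ is increasing in $y$. ∎

## Proof of Fast Scoring for Regular Graphs (Theorem 1a)

We use four published results on the ferromagnetic Ising model with a uniform field.

- $Z$ has an FPRAS, and $\mu$ has a polynomial time approximate sampler (Jerrum and Sinclair 1993; Randall and Wilson 1999). So all pairs are admissible.
- As a polynomial in $e^{-2h}$, $Z$ has all its zeros on the unit circle (Lee and Yang 1952).
- If $(\Delta-1)\tanh\beta\le1-c$, the continuous time Glauber dynamics has spectral gap $\Omega(1)$, for every field (Mossel and Sly 2013, Theorem 1).
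- If $c\le\beta\le C$ and $h\ge0$, the Swendsen–Wang dynamics mixes in polynomial time (Feng, Guo, and Wang 2023, Theorem 1.1).

*Proof.* Taking complements of subsets preserves $\rho$ and $\rho_c$, so assume $\alpha\le1/2$.

On the way to the reference pair, we have $\rho_\mu\le(1-\epsilon)\rho_c(\alpha)$. Griffiths' inequalities give $0\le h\le L$ and

$$\tanh\beta\le x^2+(1-x^2)\rho_\mu. \tag{8}$$

Since $\rho_\mu\le1/2$ and $x\le1-2\epsilon$, both $\beta$ and $h$ are bounded. So the reference pair exists, with $\gamma\le C$ and $c\le\lambda\le C$.

For condition 3 of Lemma 1, take $\Omega(n)$ nodes at pairwise distance at least three. Their neighborhoods are disjoint, and each avoids $S$ with probability at least $c$, whatever happens outside it. A Chernoff bound gives the condition.

It remains to verify conditions 1 and 2.

**case 1:** $(\Delta-1)\tanh\beta\le1-\epsilon/2$. The Glauber spectral gap gives, for every function $f$ and every field,

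$$\operatorname{Var}f\le C\,\mathbb E\sum_{v\in S}\big(f(S)-f(S\setminus\{v\})\big)^2 .$$

Taking $f=|S|$ gives condition 2. Taking $f=1_{\mathcal A}$ and using (3) gives $\Pr(t\le e(S)<t+\Delta)\ge c/n^2$, which implies condition 1.

**case 2:** $(\Delta-1)\tanh\beta>1-\epsilon/2$. By (8), $x^2\ge\epsilon/(2\Delta)$, so $L$ lies in a fixed compact subset of $(0,\infty)$. On this set, the lower bound in Theorem 3 tends uniformly to $\rho_c$ as $h\to0$. Since $\rho_\mu\le(1-\epsilon)\rho_c$, we conclude that $h\ge c$.

Let $z=e^{-2h}$, and let $z_1,\dots,z_n$ be the zeros of $Z$. Then

$$\operatorname{Var}|S|=\sum_j\frac{-zz_j}{(z-z_j)^2}\le\frac n{(1-z)^2}.$$

This holds at all nearby fields too, which gives condition 2.

The Swendsen–Wang dynamics draws a partition of the nodes into clusters. Given the partition, each cluster $T$ joins $S$ independently, with probability at most $e^{-2h|T|}$. Polynomial mixing implies that $\operatorname{Var}f$ is at most $n^C$ times the expected conditional variance of $f$. Apply the Efron–Stein inequality to this conditional variance. Removing $T$ loses at most $\Delta|T|$ edges, so for every $s$,

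$$\frac1{4m}\le\operatorname{Var}(1_{\mathcal A})\le n^{C+1}\big(\Pr(t\le e(S)<t+\Delta s)+e^{-2hs}\big).$$

Take $s$ to be a large multiple of $\log n$. Since $\gamma\le C$, this gives condition 1.

In both cases Lemma 1 applies, so TiltTail is an FPRAS. ∎

## Proof of Fast Scoring for Sparse Graphs (Theorem 2a)

In an irregular graph, the Ising fields corresponding to $\mu$ can have both signs, so the results above need not apply. We instead update whole components of $S$, following the polymer approach of (Chen et al. 2021).

*Proof.* Call $(\lambda,\gamma)$ admissible if $e\Delta\lambda\gamma^d\le n^{-\epsilon/2}$.

Give each connected set $T$ the weight $w(T)=\lambda^{|T|}\gamma^{e(T)}\le(\lambda\gamma^d)^{|T|}$. Two connected sets *conflict* if they meet or are adjacent. The components of $S$ form a conflict-free family, with probability proportional to the product of their weights.

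At most $(e\Delta)^{j-1}$ connected sets of size $j$ contain a given node (Borgs et al. 2013). Hence, for admissible pairs,

$$\sum_{T'\text{ conflicting with }T}|T'|\,w(T')\le\frac{|T|}2,\qquad \sum_{|T|>s}|T|^2w(T)\le n\sum_{j>s}j^2n^{-\epsilon j/2}. \tag{9}$$

Resample the presence of each $T$ at rate one. By the first bound in (9), path coupling contracts the Hamming distance with weights $|T|$ at rate at least $1/2$. So the spectral gap is at least $1/2$ (Levin and Peres 2017, Theorem 13.1), and

$$\operatorname{Var}f\le2\,\mathbb E\sum_{T\text{ component of }S}\big(f(S)-f(S\setminus T)\big)^2. \tag{10}$$

By the second bound in (9), discarding sets larger than $C\log(n/\xi)/\log n$ causes error at most $\xi$. Only $(n/\xi)^{O(1)}$ sets remain, so the dynamics is a polynomial time sampler. Forbidding these sets one at a time, and estimating the successive ratios by sampling, gives an FPRAS for $Z$.

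Next we locate the reference pair. Let $q=\lambda/(1+\lambda)$. Given all other nodes, a node lies in $S$ with probability at least $q$, with equality if it has no neighbor in $S$. Similarly, an edge lies in $S$ with at least the probability that an isolated edge does. Thus:

$$q\le\alpha\le q+\frac{2\,\mathbb Ee(S)}n,\qquad \frac{\gamma\lambda^2}{1+2\lambda+\gamma\lambda^2}\le\frac{\mathbb Ee(S)}m .$$

Since $m\le dn$, both $t$ and $m\alpha^2$ are $o(k)$. So on the way to the reference pair, $\lambda=(1+o(1))\alpha$ and

$$\gamma\le\max\{1,\ Cn^{-\epsilon}(\alpha\Delta)^{-1/d}\}.$$

Therefore the reference pair exists, and $\Delta\lambda\gamma^d=O(n^{-\epsilon})$. In particular, $(\lambda e^u,\gamma)$ is admissible for $|u|\le1$.

Choose a constant $s$ for which the second sum in (9) is at most $n^{-3}$. We verify the conditions of Lemma 1.

1. Removing a component of size at most $s$ loses at most $ds$ edges. So (3) and (10) give $\Pr(t\le e(S)<t+ds)\ge c/n^2$. Also $\gamma^{ds}\le n^C$.
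2. By (10), $\operatorname{Var}|S|\le2s\,\mathbb E|S|+1$ under $(\lambda e^u,\gamma)$. This variance is the derivative of $\mathbb E|S|$ in $u$. By Grönwall's inequality, both are $O(k)$ for $|u|\le1$.
3. $G$ has an independent set of size at least $n/(2d+1)$. Condition 2 gives $|S|\le2k$ with probability $1-e^{-ck}$. In that event only $2k\Delta=o(n)$ nodes have a neighbor in $S$.

So Lemma 1 applies, and TiltTail is an FPRAS. ∎

## Proof of NP Hardness for Regular Graphs (Theorem 1b)

We reduce from the following problem.

**Problem 2 (BalancedCut).** Fix a rational $0<f<1$. Given a graph $H$ with $N$ nodes, compute $\mathrm{OPT}=\min\{\operatorname{cut}(U):|U|=\lfloor fN\rfloor\}$.

This is NP-hard for every such $f$ (Bui and Jones 1992). We replace each node of $H$ by a random graph with two phases, as in (Sly 2010; Carlson et al. 2022). Our instances must also be regular and have a prescribed mass. We therefore join the gadgets by edge switches, and track the types of their edges.

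**Parameters.** Pick $(\alpha,\rho)\in\mathcal U$. A set with these parameters cuts a fraction $\chi=2\alpha(1-\alpha)(1-\rho)$ of the edges. The function

$$\Lambda\mapsto\frac{1-\tanh^2\Lambda}2\Big(1-\frac{\sinh(2\Lambda/\Delta)}{\sinh(2\Lambda-2\Lambda/\Delta)}\Big)$$

exceeds $\chi$ at $\Lambda=|L|$, and tends to zero. So it equals $\chi$ at some $\Lambda>|L|$.

Set $a=\Lambda/\Delta$, $A=\Lambda-a$ and $\tanh\beta=\tanh a/\tanh A$. These are the earlier tree parameters with $h=0$, and we reuse $F,\theta,\eta,\rho_+$. Define $f\in(0,1)$ by $1-2\alpha=(1-2f)\eta$. After a small move within $\mathcal U$, both $\Lambda$ and $f$ are rational.

Give a configuration the weight $\exp(\beta\sum_{uv}\sigma_u\sigma_v)$. Its *profile* $\pi$ is the law of the spins on a uniformly random directed edge. Let $\pi_u\propto e^{\beta\sigma\sigma'+u(\sigma+\sigma')}$ and $\pi^\pm=\pi_{\pm A}$. Write $\operatorname{Ent}$ for entropy, and $\operatorname{Ent}(x)$ for the entropy of a spin with mean $x$. For a profile with mean spin $x$, define:

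$$\Psi(\pi)=\frac\Delta2\big(\operatorname{Ent}(\pi)+\beta\,\mathbb E_\pi\sigma\sigma'\big)-(\Delta-1)\operatorname{Ent}(x),\qquad \psi=\Psi(\pi^+).$$

The next lemma is the standard first moment calculation.

**Lemma 5.** *With probability $1-o(1)$, a uniformly random $\Delta$-regular graph $\Gamma$ on $M$ nodes has the following property. For every profile $\pi$, the configurations with that profile have total weight at most*

$$M^C\exp\Big(M\psi-cM\min_\pm\|\pi-\pi^\pm\|_1^2\Big).$$

*Proof.* In the pairing model, Stirling's formula bounds the expected weight by $M^Ce^{M\Psi(\pi)}$. There are $O(M^2)$ profiles, and the pairing is simple with probability at least $c$. By Markov's inequality, it suffices to bound $\Psi$.

If $\pi$ has mean spin $x=\tanh(u+F(u))$, then

$$\Psi(\pi_u)-\Psi(\pi)=\frac\Delta2\operatorname{KL}(\pi\|\pi_u),\qquad \frac{d}{dx}\Psi(\pi_u)=(\Delta-1)F(u)-u .$$

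By strict concavity of $F$, this derivative is positive on $(0,A)$, negative beyond $A$, and has a simple zero at $A$. Symmetry, Pinsker's inequality and compactness give the quadratic bound. ∎

**Construction.** Since $(\Delta-1)\rho_+<1$, we can choose an integer $r=O(\log N)$ with $((\Delta-1)\rho_+)^r\le N^{-3}$. Choose a large integer $C_1\ge15$, and then a much larger integer $C_2$. Set

$$M=2N^{C_2},\qquad \ell=M/N^{C_1},\qquad n=NM.$$

Take one copy of $\Gamma$ for each node of $H$. For each edge of $H$, draw $\ell$ independent *switches*. A switch consists of uniformly random directed edges $u_1u_2$ and $v_1v_2$ in the two corresponding copies. Performing it replaces them by $u_1v_1$ and $u_2v_2$.

Call a switch *good* if the radius $r+1$ neighborhoods of its two edges induce trees, and are disjoint from those of all other drawn edges. A switch is bad with probability at most $\Delta^{O(r)}\ell N^2/M\le N^{-4}$. So with probability $1-o(1)$, at most $\ell/N$ switches are bad. Perform the good switches. The resulting graph $G$ is simple and $\Delta$-regular.

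For $U\subseteq V(H)$, let $\Omega_U$ contain the configurations whose profile is within $N^{-5}$ of $\pi^-$ on each copy in $U$, and within $N^{-5}$ of $\pi^+$ on every other copy. Profiles are measured before switching. Let $W_U$ be the total weight of $\Omega_U$ in $G$, and let $W_{\rm out}$ be the weight outside all the $\Omega_U$. Define:

$$\kappa=2\log\frac{1+\theta\tanh^2A}{1-\theta\tanh^2A}>0 .$$

**Lemma 6.** *With probability $1-o(1)$, uniformly in $U$, we have:*

$$\log W_U=n\psi-\kappa\ell\operatorname{cut}(U)+o(\ell),\qquad \log W_{\rm out}\le n\psi-cM/N^{10}.$$

*Proof.* A switch multiplies the weight of a configuration by

$$\exp\big(\beta(\sigma_{u_1}\sigma_{v_1}+\sigma_{u_2}\sigma_{v_2}-\sigma_{u_1}\sigma_{u_2}-\sigma_{v_1}\sigma_{v_2})\big)\in[e^{-4\beta},e^{4\beta}].$$

There are at most $\ell N^2$ switches, so Lemma 5 gives the bound on $W_{\rm out}$.

*Upper bound.* After multiplication by $e^{-\beta\sigma\sigma'}$, the law $\pi^\pm$ is proportional to a product law with means $\pm\tanh A$. So for fixed $\sigma\in\Omega_U$, the factor above has expectation $1+O(N^{-5})$ between copies in the same phase. Between opposite phases, it has expectation $e^{-\kappa}+O(N^{-5})$.

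Multiply over all drawn switches, sum over $\Omega_U$, and use Lemma 5. Markov's inequality with a factor $e^{N^2}$ handles all $U$ at once. Omitting the bad switches costs a factor $e^{O(\ell/N)}$. This proves the upper bound on $W_U$.

*Lower bound.* Define:

$$B(x,x')=\max_\pi\{\operatorname{Ent}(\pi)+\beta\,\mathbb E_\pi\sigma\sigma'\}-\Big(1-\frac1\Delta\Big)\big(\operatorname{Ent}(x)+\operatorname{Ent}(x')\big),$$

where $\pi$ ranges over laws of two spins with means $x,x'$. This function is smooth on $(-1,1)^2$, and $mB(\eta,\eta)=mB(-\eta,-\eta)=n\psi$. The Bethe lower bound of (Ruozzi 2012) states that, for arbitrary fields $h_v$ and any $x_v\in(-1,1)$,

$$\log Z\big((h_v)_v\big)\ge\sum_{uv\in E}B(x_u,x_v)+\sum_vh_vx_v. \tag{11}$$

Let $h=\ell N^3/M$. Put $h_v=-h$ on the copies in $U$, and $h_v=h$ elsewhere. Start with $x_v=\pm\eta$, with the sign of $h_v$.

For each new edge between opposite phases, take the tree formed by that edge and $r$ generations below each endpoint. These trees are disjoint. On each one, consider the Ising model with field $A$ at the leaves on the plus side, $-A$ at the other leaves, and no other fields. Replace $x_v$ by its mean spins. The entropy formula for a tree shows that its log partition function is

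$$\sum_{uv}B(x_u,x_v)+\sum_{\text{leaves }v}\big((1-1/\Delta)\operatorname{Ent}(x_v)\pm Ax_v\big). \tag{12}$$

Compare this with the same tree with all leaf fields equal to $A$, where every mean is $\eta$. Summing out the subtrees leaves fields $\pm A$ at the central edge. So opposite signs reduce the partition function by exactly $e^{-\kappa/2}$.

Down each subtree, the spins follow the Markov chain of $\pi^\pm$, whose second eigenvalue is $\rho_+$. Thus the means at depth $j$ are within $2\rho_+^j$ of $\pm\eta$. The leaf terms in (12), and the terms of (11) on edges leaving the tree, therefore change by $O(((\Delta-1)\rho_+)^r)=O(N^{-3})$. The field terms change by $O(h)$.

Each good switch across the cut gives two such trees. Hence (11) gives

$$\log Z\big((h_v)_v\big)\ge n\psi+h\eta n-\kappa\ell\operatorname{cut}(U)-o(\ell).$$

By the upper bound, each $\Omega_{U'}$ with $U'\ne U$ contributes at most $\exp(n\psi+h\eta n-2\eta\ell N^3+o(\ell))$ to this partition function. Configurations outside all the $\Omega_{U'}$ contribute at most $W_{\rm out}e^{hn}$, and $hn=\ell N^4=o(M/N^{10})$. Together these are negligible. On $\Omega_U$, the field contributes a factor at most $\exp(h\eta n+\ell/N)$. Dividing by it proves the lower bound. ∎

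*Proof of Theorem 1b.* Let $j=\lfloor fN\rfloor$. Define:

$$k_0=\frac{n-\eta M(N-2j)}2,\qquad t_0=\frac{\Delta k_0-\chi m}2 .$$

Let $\mathcal W$ contain the integer pairs $(k,t)$ within $n/N^4$ of $(k_0,t_0)$ in each coordinate. For large $N$, all of them have parameters in $\mathcal U$.

If $|U|=j$, every set in $\Omega_U$ has $(|S|,e(S))\in\mathcal W$. If $|U|\ne j$, every set in $\Omega_U$ has size at least $\eta M/2$ away from $k_0$.

With $\lambda=e^{-2\beta\Delta}$ and $\gamma=e^{4\beta}$, the weight of $S$ is $e^{\beta m}\lambda^{|S|}\gamma^{e(S)}$. Therefore

$$\frac{1}{|\mathcal W|}\max_{|U|=j}W_U\le\max_{(k,t)\in\mathcal W}e^{\beta m}\lambda^k\gamma^t\mathcal N(k,t)\le\sum_{|U|=j}W_U+W_{\rm out}.$$

By Lemma 6, the logarithm of the middle term is $n\psi-\kappa\ell\,\mathrm{OPT}+o(\ell)$. For large $C_2$ we have $n^{1-\epsilon}=o(\ell)$.

In conclusion, polynomially many estimates within a factor $\exp(n^{1-\epsilon})$, each amplified by taking medians, determine OPT with high probability. This would put NP inside BPP, which implies NP = RP. ∎

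## Proof of NP Hardness for Sparse Graphs (Theorem 2b)

BalancedCut remains NP-hard when $f=1/2$ and $H$ is 3-regular (Bui et al. 1987). We encode such an instance using hubs, and leaves of degree $d$.

*Proof.* Let $n_0=2N^{C_1}$ for a large integer $C_1$. Define:

$$\lambda=n_0^{\zeta-1},\qquad \gamma=n_0^{(1-\zeta-\delta)/d},\qquad \nu=n_0\lambda^2\gamma\ge1,\qquad M=2\lceil N^5\nu\rceil .$$

Note that $\lambda\gamma^d=n_0^{-\delta}$. Let $\Gamma$ be a random 3-regular graph on $M$ nodes. With high probability, its edge expansion is at least an absolute constant (Bollobás 1988).

For each $(v,i)\in V(H)\times V(\Gamma)$, create a *group* of $d$ hubs. The groups with first coordinate $v$ form the *cloud* of $v$. There are $b=dNM$ hubs. Put $\mathcal L=b\log(1/\lambda)$.

A *strong link* is a pair of groups $(v,i),(v,i')$ with $ii'\in E(\Gamma)$. A *weak link* is a pair $(v,i),(v',i)$ with $vv'\in E(H)$. For each link, and each $d$-subset of its $2d$ hubs, add leaves adjacent to exactly that subset. Add $N^3D$ of them for a strong link, and $D$ for a weak link.

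Choose the integer $D=\Theta(n_0^\delta N^{-3}\log n_0)$ so that the total number $\ell$ of leaves satisfies

$$\ell\lambda\gamma^d=(1+O(N^{-6}))\,\mathcal L .$$

Finally, add a perfect matching on $n_0$ new nodes. Every edge outside the matching contains a leaf, so the resulting graph is $d$-sparse.

Let $k'$ be a mode of $\mathrm{Bin}(n_0,\lambda/(1+\lambda))$, and set

$$j=\lceil\mathcal L/2\rceil,\qquad t=dj,\qquad k=b/2+j+k'.$$

For large $C_1$ we have $n\sim n_0$, $m=\Theta(n)$, $k\sim n^\zeta$ and $\Delta=\Theta(n^\delta\log n)$. Also $t=O(N^6\nu\log n)$ and $t_*=\Theta(\nu(\log n)^{-1/d})$. So $t\le n^\epsilon t_*$, as required.

For a set $J$ of hubs, call a leaf *full* if all its neighbors lie in $J$. Let $q(J)$ be the fraction of leaves that are full, and define the deficit $\operatorname{def}(J)=|J|/b-q(J)$.

Every group lies in three links of each kind. So $\operatorname{def}(J)$ is the average over links, weighted by their numbers of leaves, of

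$$\varphi(i)=\frac i{2d}-\binom id\Big/\binom{2d}d,$$

where $i$ is the number of the link's hubs in $J$. Since $d\ge2$, $\varphi$ vanishes at $0$ and $2d$ and is positive in between. If $J$ is the union of the clouds of $U$, then

$$\operatorname{def}(J)=\kappa\operatorname{cut}(U),\qquad \kappa=\frac{2\varphi(d)}{3N(N^3+1)}=\Theta(N^{-4}).$$

For general $J$, let $U$ contain the clouds in which most groups lie entirely in $J$. Let $x$ be the fraction of hubs on which $J$ differs from the union of these clouds. A strong link has positive $\varphi$ if it contains a partly filled group, or exactly one completely filled group. By expansion, the strong links contribute $\Omega(x)$ to the deficit. The weak links contribute $\kappa\operatorname{cut}(U)+O(x/N^3)$. So, for some $c_0>0$ depending only on $d$,

$$\operatorname{def}(J)\ge\kappa\operatorname{cut}(U)+c_0x. \tag{13}$$

We claim that

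$$\log\frac{\mathcal N(k,t)\lambda^k\gamma^t}{(1+\lambda)^{n_0}}=-\mathcal L\big(\kappa\,\mathrm{OPT}+O(N^{-5})\big). \tag{14}$$

*Lower bound.* Let $J$ be the union of the clouds on one side of an optimal bisection. Then $q(J)=1/2-\kappa\,\mathrm{OPT}$, and $\kappa\,\mathrm{OPT}=O(N^{-3})$. Count the sets formed from $J$, any $j$ full leaves, and any $k'$ matching nodes. By (2), the left side of (14) is at least

$$-\frac{\mathcal L}2+\ell q(J)\log(1+\lambda\gamma^d)-O(\mathcal LN^{-6})-O(\log n).$$

This equals $-\mathcal L(\kappa\,\mathrm{OPT}+O(N^{-6}))$.

*Upper bound.* Fix $J$, and put $u=(1/2-q(J))/2$ and $\gamma'=\gamma e^{u/d}\ge1$. Use $1\{e(S)\ge t\}\le(\gamma')^{e(S)-t}$, and sum freely over the leaves and matching nodes.

A full leaf contributes $1+\lambda\gamma^de^u$, and any other leaf contributes at most $1+\lambda(\gamma')^{d-1}$. The matching contributes $(1+\lambda)^{n_0}e^{O(\nu)}$. So the sets with hub set $J$ contribute, to the fraction in (14), at most

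$$\exp\Big(\mathcal L\Big[-\frac{|J|}b+e^uq(J)-\frac u2+O(N^{-6})\Big]\Big)\le\exp\big(-\mathcal L[\operatorname{def}(J)+u^2-O(N^{-6})]\big),$$

where we used $e^u\le1+u+u^2$. We now show that $\operatorname{def}(J)+u^2\ge\kappa\,\mathrm{OPT}+c_0x/2$.

- **case 1:** $|U|=N/2$. This follows directly from (13).
- **case 2:** $|U|\ne N/2$. Then $1/N\le x+\operatorname{def}(J)+2|u|$. By (13), $\operatorname{def}(J)+u^2$ is at least $c_0x$, and also at least $c/N^2$. Averaging these two bounds suffices, since $\kappa\,\mathrm{OPT}=O(N^{-3})$.

Finally,

$$\sum_Je^{-c_0x\mathcal L/2}\le2^N(1+\lambda^{c_0/2})^b=\exp(O(\mathcal LN^{-5})),$$

which proves (14).

In conclusion, consecutive values of OPT change (14) by $\kappa\mathcal L=\Omega(N^2)$, and its error term is $o(\kappa\mathcal L)$. An estimate of $p(k,t)$ within a factor $e^N=\exp(n^{\Omega(1)})$ therefore determines OPT, which would imply NP = RP. ∎

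## References

Bollobás, B. 1988. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9(3):241–244.

Borgs, C.; Chayes, J.; Kahn, J.; and Lovász, L. 2013. Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms* 42(1):1–28.

Bui, T. N., and Jones, C. 1992. Finding good approximate vertex and edge partitions is NP-hard. *Information Processing Letters* 42(3):153–159.

Bui, T. N.; Chaudhuri, S.; Leighton, F. T.; and Sipser, M. 1987. Graph bisection algorithms with good average case behavior. *Combinatorica* 7(2):171–191.

Carlson, C.; Davies, E.; Kolla, A.; and Perkins, W. 2022. Computational thresholds for the fixed-magnetization Ising model. In *STOC*. arXiv:2111.03033.

Chen, Z.; Galanis, A.; Goldberg, L. A.; Perkins, W.; Stewart, J.; and Vigoda, E. 2021. Fast algorithms at low temperatures via Markov chains. *Random Structures & Algorithms* 58(2):294–321.

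Davies, E., and Perkins, W. 2021. Approximately counting independent sets of a given size in bounded-degree graphs. In *ICALP*.

Dobrushin, R. L., and Tirozzi, B. 1977. The central limit theorem and the problem of equivalence of ensembles. *Communications in Mathematical Physics* 54:173–192.

Ellis, R. S., and Monroe, J. L. 1975. A simple proof of the GHS and further inequalities. *Communications in Mathematical Physics* 41:33–38.

Feng, W.; Guo, H.; and Wang, J. 2023. Swendsen-Wang dynamics for the ferromagnetic Ising model with external fields. *Information and Computation* 294. arXiv:2205.01985.

Hooi, B.; Shin, K.; Lamba, H.; and Faloutsos, C. 2020. TellTail: Fast scoring and detection of dense subgraphs. In *AAAI*.

Jerrum, M., and Sinclair, A. 1993. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing* 22(5):1087–1116.

Krinsky, S. 1975. Bethe-Peierls approximation as an upper bound on the magnetization of Ising models. *Physical Review B* 11.

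Lee, T. D., and Yang, C. N. 1952. Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. *Physical Review* 87(3):410–419.

Levin, D. A., and Peres, Y. 2017. *Markov Chains and Mixing Times*. Second edition. American Mathematical Society.

Mossel, E., and Sly, A. 2013. Exact thresholds for Ising–Gibbs samplers on general graphs. *The Annals of Probability* 41(1):294–328.

Narang, I.; Perkins, W.; Wang, Y.; and Wee, T. L. H. 2026. Computational thresholds for balanced and fixed-slice independent sets in bipartite graphs. arXiv:2608.02503.

Randall, D., and Wilson, D. 1999. Sampling spin configurations of an Ising system. In *SODA*, 959–960.

Ruozzi, N. 2012. The Bethe partition function of log-supermodular graphical models. In *Advances in Neural Information Processing Systems*.

Sly, A. 2010. Computational transition at the uniqueness threshold. In *FOCS*, 287–296.
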